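# Distribution-Free Bootstrap and Confidence Analysis for the Wasserstein Distance in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the sampling distribution of the empirical 1-Wasserstein distance $W_1(\mu_n,\mu)$ can be estimated from the data for every distribution $\mu$ on $[0,1]^d$, in every dimension $d$. No density, smoothness, convergence rate or limit law is assumed. The estimator is a Gaussian multiplier bootstrap with a local correction inside the supremum. Its error is of smaller order than $\mathbb EW_1(\mu_n,\mu)+n^{-1/2}$, uniformly in $\mu$. It gives uniformly valid confidence balls whose radius is asymptotically that of an oracle who knows $\mu$. For $d\ge3$, we also prove that the usual bootstraps lack this guarantee, that the relative error cannot decay faster than a power of $1/\log n$, and that no method is uniformly consistent in Kolmogorov distance.

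## 1. Introduction

Let $\mu_n$ be the empirical measure of $n$ observations from an unknown distribution $\mu$. Confidence statements in the *Wasserstein distance* require the distribution of $W_1(\mu_n,\mu)$. The distance is especially useful for data with singular or poorly understood support, so one wants a method that assumes nothing about $\mu$.

Imaizumi, Ota and Hamaguchi (2019) proposed to avoid limit laws by using a Gaussian multiplier bootstrap over a class of neural networks. Their guarantee assumes anti-concentration of $\sqrt{n/S}\,W_1(\mu_n,\mu)$, where the network size satisfies $S\gg n^{2d/(2d+3)}$. By the standard convergence rates, this variable tends to zero in probability. The assumption therefore cannot hold with constants free of $n$, and the problem is left open. Estimating the distance up to a constant factor does not settle it. When $\sqrt n\,\mathbb EW_1(\mu_n,\mu)\to\infty$, a radius that is wrong by a fixed factor has coverage tending to zero or one.

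In this study, we construct a bootstrap with vanishing relative error for arbitrary $\mu$. A fixed proportion of the transport cost may arise between neighbouring observations. At that scale the noise is not Gaussian, and the sample does not reveal $\mu$. We show that this part of the cost can be written as a sum of many local terms, which interact only through a slowly varying potential. No single term can be estimated consistently, but their sum can, uniformly over the potential.

Our contributions are as follows.

1. A corrected multiplier bootstrap estimates the law of $W_1(\mu_n,\mu)$ uniformly over all distributions on $[0,1]^d$ (Theorem 1).
2. It yields confidence balls and tests with asymptotically oracle critical values, without an anti-concentration assumption (Corollary 1).
3. For $d\ge3$, a correction is necessary, and neither a polynomial relative rate nor uniform Kolmogorov consistency is attainable (Theorem 2).

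The first result establishes what is statistically possible. We obtain no useful rate and make no claim of computational efficiency.

### 1.1 Notation

We write $|x|$ for the Euclidean norm, $\mathbb B(x,r)$ for a ball, and $|\lambda|$ for the mass of a positive measure. The set of 1-Lipschitz functions on $\mathbb R^d$ is $\mathrm{Lip}$, and $\mathrm{Lip}_A(f)$ is the Lipschitz constant of $f$ on $A$. A cube $Q$ has side $\ell(Q)$, and $kQ$ is the concentric cube with $k$ times that side. Point sets are identified with counting measures. Constants $c,C$ depend only on $d$, on the parameter $p$ of Section 3, and on their subscripts. Proofs are given in the appendices.

## 2. Preparation

**Problem formulation.** Let $X_1,\dots,X_n$ be i.i.d. from a probability measure $\mu$ on $[0,1]^d$. Define
$$F_{n,\mu}(z)=\Pr(W_1(\mu_n,\mu)\le z),\qquad w_n(\mu)=\mathbb EW_1(\mu_n,\mu)+n^{-1/2}.$$
For fixed $\mu$ other than a point mass, $w_n(\mu)$ has the same order as $\mathbb EW_1(\mu_n,\mu)$. We seek an estimator $\widetilde F_n$ such that
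$$\sup_\mu\frac1{w_n(\mu)}\,\mathbb E\int_{\mathbb R}|\widetilde F_n(z)-F_{n,\mu}(z)|\,dz\longrightarrow0. \tag{1}$$
The integral is the $W_1$ distance between the two laws. Whenever $W_1(\mu_n,\mu)/w_n(\mu)$ has a continuous limit law, (1) implies bootstrap consistency in the usual sense.

### 2.1 Basic facts

**Dual form.** For a signed measure $\sigma$ of total mass zero, put $\|\sigma\|=\sup_{f\in\mathrm{Lip}}\int f\,d\sigma$. By Kantorovich duality, $\|\mu-\nu\|$ equals $W_1(\mu,\nu)$, the minimum of $\int|x-y|\,d\pi$ over couplings $\pi$.

**Moments.** Put $T_n=nW_1(\mu_n,\mu)$. Uniformly over distributions on a fixed cube,
$$\mathbb ET_n\le Cn^{1-1/(d+2)},\qquad \mathbb ET_n\le Cn^{1-1/d}\ \ (d\ge3),\qquad \operatorname{Var}T_n\le Cn. \tag{2}$$
The first two bounds follow from Fournier and Guillin (2015, Theorem 1). The third is the Efron–Stein inequality.

### 2.2 Related work and difficulty of the general case

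**Donsker case.** Limit laws are known on the line (del Barrio, Giné and Matrán, 1999) and on finite spaces (Sommerfeld and Munk, 2018). More generally, the bootstrap works when the Lipschitz class is Donsker (Giné and Zinn, 1990). This excludes the uniform law for every $d\ge2$. Gaussian smoothing restores the Donsker property but changes the distance (Sadhu, Goldfeld and Kato, 2021).

**Multi-dimensional case.** First-order asymptotics for matching are known for regular distributions (Dobrić and Yukich, 1995; Armegioiu et al., 2026). Feng and Mordant (2026) and Feng (2026) find limit laws for the quadratic cost under the uniform law on the torus. Hallin, Mordant and Segers (2021) simulate under a specified null. None of these results covers an arbitrary unknown $\mu$.

**Data-dependent bounds.** Symmetrization determines $\mathbb EW_1(\mu_n,\mu)$ up to a constant factor. Maurer (2022) gives an empirical upper bound in metric spaces. Maillard and Saumard (2026) prove concentration inequalities for bootstrapped suprema. We know of no earlier result of the form (1) for $d\ge2$.

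**Sources of the method.** Our local problems are modelled on the cell problems of homogenization (Dal Maso and Modica, 1986). We use randomly shifted dyadic partitions as in Arora (1998), the dyadic coupling of Komlós, Major and Tusnády (1975), and a pigeonhole argument over scales of the kind used for regularity lemmas. The local estimator follows the extrapolation idea of Good and Toulmin (1956). The lower bound uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), which Niles-Weed and Rigollet (2022) applied to the different problem of estimating $W_1(\mu,\nu)$.

## 3. Distribution-Free Approximation

We first reduce the statistic to a two-scale form and approximate its two parts (Lemmas 1–3). We then give the algorithm and its guarantee (Theorem 1).

### 3.1 Approximation theory

Fix $p\in(0,1/3]$ and put $\omega=nw_n(\mu)\ge\sqrt n$. Add to each observation an independent uniform vector in $[0,1/n]^d$. This changes $T_n$ by at most $2\sqrt d=o(\omega)$. In proving Theorem 1, we may therefore assume that $\mu$ has a density on $[0,2]^d$. Put $m=n\mu$.

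Take two disjoint batches of observations whose sizes are independent Poisson variables of mean $pn$. If more than $3pn$ observations are requested, the algorithm returns zero. This event is exponentially unlikely, so we treat the batches as independent Poisson processes $Y,Y'$ of intensity $pm$.

For the analysis, let $\eta$ be a further independent Poisson process of intensity $m$. Set
$$N=|\eta|,\qquad \zeta=\eta-N\mu,\qquad T=\|\zeta\|.$$
Adding or removing $|N-n|$ points and using (2) couples $T$ with $T_n$ so that
$$\mathbb E|T-T_n|=o(\sqrt n)\quad\text{uniformly in }\mu. \tag{3}$$

**Step (i). Two-scale form.** Draw $V$ uniformly from $[0,2]^d$. Dyadic cubes will be those of the root cube $[0,4)^d-V$. For an integer $M\ge2$, split the root, and keep splitting each cube that contains at least $M$ points of $Y$. Call the resulting finite partition $\mathcal B_M$, and call its members *blocks*.

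Let $D_M(x)$ be the distance from $x$ to the union of the block boundaries. Let $R_M(x)$ be the distance to the $M$th nearest point of $Y$, capped at one. Both functions are 1-Lipschitz, $R_M$ is positive and nondecreasing in $M$, and
$$D_M(x)\le R_M(x)\le2\sqrt d\,\ell(b)\qquad(x\in b\in\mathcal B_M). \tag{4}$$

Fix a smooth probability density $\varphi$ supported in the unit ball. For a finite set $I$ of scales, define
$$P_Mf(x)=\int f(x+R_M(x)z)\varphi(z)\,dz,\qquad P_I=\frac1{\#I}\sum_{M\in I}P_M.$$
For $f\in\mathrm{Lip}$, the function $P_If$ is 2-Lipschitz and $|P_If-f|\le R_{\max I}$.

Given integers $2\le a<B$, define a modified cost and a penalty by
$$c_a(x,y)=|x-y|+8\big(|x-y|-R_a(x)/2\big)_+,$$
$$\operatorname{pen}(G)=2\sum_{b\in\mathcal B_B}\iint_{b\times b}\big(G(x)-G(y)-c_a(x,y)\big)_+\,\eta(dx)\,m(dy).$$
If $G$ is 5-Lipschitz, the integrand vanishes when $|x-y|>R_a(x)$. The two-scale statistic is
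$$T'=\sup_{f,h}\Big\{\int(P_If+h)\,d\zeta-\operatorname{pen}(P_If+h)\Big\}. \tag{5}$$
Here $f\in\mathrm{Lip}$, and $h$ ranges over the 3-Lipschitz functions that vanish on all block boundaries of $\mathcal B_B$.

We draw the scales at random from a deterministic list, called a *ladder*. For a target accuracy $\varepsilon\in(0,1)$, it has $J=\lceil1/\varepsilon\rceil$ stages. Stage $j$ consists of an integer $L_j\ge1$, integers
$$a_j=M_{j,1}<B_{j,1}<M_{j,2}<B_{j,2}<\dots<M_{j,2^{L_j}}<a_{j+1},$$
and tolerances $\delta_{j,i}>0$. These depend only on $d,p,\varepsilon$ and are fixed at the start of Appendix B.

Draw $j$ uniformly from $\{1,\dots,J\}$ and $l$ uniformly from $\{1,\dots,L_j\}$. Then draw uniformly a dyadic interval of length $2^l$ in $\{1,\dots,2^{L_j}\}$. Let $I^-$ and $I$ be the sets of scales $M_{j,\cdot}$ indexed by its left and right halves. If $i$ is the last index of the left half, set $(a,B,\delta)=(a_j,B_{j,i},\delta_{j,i})$. Expectations below include this draw.

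**Lemma 1 (Two-scale form).** *For $n\ge n_0(d,p,\varepsilon)$ and every $\mu$, we have $\mathbb E|T-T'|\le C\varepsilon\omega$.*

**Step (ii). Estimation of the local terms.** For fixed $f$, the maximization over $h$ splits over the blocks. We rescale each block to the unit cube.

Let $\mathcal H$ be the 3-Lipschitz functions on $[0,1]^d$ that vanish on the boundary. Let $\mathcal K$ be the functions on $[0,1]^d\times[0,1]^d$ that vanish on the diagonal and are 15-Lipschitz in each argument. Both sets are compact in the supremum norm. For $\kappa\in\mathcal K$ and finite measures $\rho,\lambda$ on $[0,1]^d$, put
$$\Phi(\kappa,\rho,\lambda)=\sup_{h\in\mathcal H}\Big\{\int h\,d(\rho-\lambda)-2\iint\big(h(u)-h(v)+\kappa(u,v)\big)_+\rho(du)\lambda(dv)\Big\}.$$
Write $\Pi_\lambda$ for a Poisson process of intensity $\lambda$, and set $\bar\Phi(\kappa,\lambda)=\mathbb E\Phi(\kappa,\Pi_\lambda,\lambda)$.

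**Lemma 2 (Local estimator).** *For each $\delta>0$ there is a finite sum*
$$\widehat\Phi_\delta(\kappa,y)=\sum_r\alpha_r(\kappa)\prod_{u\in y}(1-\phi_r(u)),$$
*with Lipschitz $\alpha_r:\mathcal K\to\mathbb R$ and continuous $\phi_r:[0,1]^d\to(0,1]$, such that for all $\kappa$ and $\lambda$,*
$$\big|\mathbb E\widehat\Phi_\delta(\kappa,\Pi_{p\lambda})-\bar\Phi(\kappa,\lambda)\big|\le\delta(1+|\lambda|)^3.$$

For a block $b$ with lower corner $x_b$, let $\iota_b(u)=x_b+\ell(b)u$. Write $m_b,\eta_b,Y'_b$ for the restrictions to $b$, pulled back by $\iota_b$ with their masses unchanged. A 2-Lipschitz function $g$ defines
$$\kappa_{b,g}(u,v)=\frac{g(\iota_bu)-g(\iota_bv)-c_a(\iota_bu,\iota_bv)}{\ell(b)},\qquad \kappa_{b,g}\in\mathcal K.$$

**Step (iii). Gaussian approximation of the block counts.** With independent standard normal multipliers $\xi_y$, put
$$\Gamma=p^{-1/2}\sum_{y\in Y'}\xi_y\big(\delta_y-Y'/|Y'|\big).$$
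Let $\mathcal D$ denote the data together with all randomness of the procedure except the multipliers.

**Lemma 3 (Coupling).** *Conditionally on $\mathcal D$, one can couple $\eta$ and the multipliers, keeping the law of each, so that*
$$\mathbb E\Big\|\sum_{b\in\mathcal B_B}(\zeta-\Gamma)(b)\,\delta_{x_b}\Big\|\le C\omega/\sqrt B\qquad\text{for each fixed }B\le n.$$

### 3.2 Algorithm: corrected multiplier bootstrap

**Algorithm 1.**

1. Perturb and split the data. Draw $V$ and $(a,B,\delta,I)$.
2. Construct $\mathcal B_B$, $P_I$ and $c_a$ from $Y$.
3. For a draw of the multipliers, compute
$$\widetilde Z_n=\frac1n\sup_{g\in P_I(\mathrm{Lip})}\ \sum_{b\in\mathcal B_B}\Big\{g(x_b)\Gamma(b)+\ell(b)\,\widehat\Phi_\delta(\kappa_{b,g},Y'_b)\Big\}.$$
4. Return $\widetilde F_n(z)=\Pr(\widetilde Z_n\le z\mid\mathcal D)$.

**Theorem 1 (Validity for every distribution).** *Fix $d\ge1$ and $p\in(0,1/3]$. Run Algorithm 1 with a target accuracy that tends to zero sufficiently slowly. There is a sequence $\varepsilon_n\to0$ such that, for every probability measure $\mu$ on $[0,1]^d$,*
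$$\mathbb E\int_{\mathbb R}|\widetilde F_n(z)-F_{n,\mu}(z)|\,dz\le\varepsilon_n\,w_n(\mu).$$
*The target accuracies and the sequence $\varepsilon_n$ depend only on $d$ and $p$.*

The algorithm reads at most $3pn$ observations. Since $p$ is arbitrary, it also predicts the law of the Wasserstein error of a sample larger than the observed one by any fixed factor.

## 4. Applications to Confidence Analysis and Hypothesis Test

Fix $\alpha\in(0,1)$, and assume without loss of generality that $\varepsilon_n\ge1/n$. Let $q(\cdot)$ and $\tilde q(\cdot)$ be the quantile functions of $F_{n,\mu}$ and $\widetilde F_n$. The oracle radius $q(1-\alpha)$ is the smallest nonrandom radius with coverage at least $1-\alpha$. Define
$$\tilde w=\mathbb E\big[|\widetilde Z_n|\,\big|\,\mathcal D\big]+n^{-1/2},\qquad \hat r=\tilde q(1-\alpha)+\varepsilon_n^{1/9}\tilde w.$$

For a randomized version, let $Z$ be an independent standard normal variable and put $\tilde s=\varepsilon_n^{1/4}\tilde w$. Let $\tilde q^*$ be the conditional $(1-\alpha)$-quantile of $\widetilde Z_n+\tilde sZ$, and put $\hat r^*=\tilde q^*-\tilde sZ$.

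**Corollary 1 (Confidence balls).** *Uniformly over all $\mu$ on $[0,1]^d$,*
$$\Pr(W_1(\mu_n,\mu)\le\hat r)\ge1-\alpha-o(1),\qquad \Pr(W_1(\mu_n,\mu)\le\hat r^*)=1-\alpha+o(1),$$
*and both radii equal $q(1-\alpha)+o_P(w_n(\mu))$. For every fixed $\mu$ other than a point mass, their ratios to $q(1-\alpha)$ tend to one in probability.*

When the statistic is highly concentrated, the exact coverage of $\hat r^*$ comes from the added randomization.

**One-sample test.** For any family $\mathcal P_0$, reject $H_0:\mu\in\mathcal P_0$ when $\inf_{\nu\in\mathcal P_0}W_1(\mu_n,\nu)>\hat r$. This test has asymptotic level at most $\alpha$, uniformly over $\mathcal P_0$.

**Two-sample interval.** Compute a radius from each of two samples at level $\alpha/2$. The interval centred at the distance between the empirical measures, with half-width the sum of the radii, covers $W_1(\mu,\nu)$ with asymptotic probability at least $1-\alpha$. We do not claim that this interval is the shortest possible.

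## 5. Limits of Any Approximation

**Theorem 2.** *Let $d\ge3$, and let suprema run over all distributions on $[0,1]^d$.*

*(a) Every estimator $\widehat F_n$, possibly randomized, satisfies*
$$\sup_\mu\mathbb E\sup_z|\widehat F_n(z)-F_{n,\mu}(z)|\ge\tfrac12-o(1).$$

*(b) For all large $n$, every such estimator satisfies*
$$\sup_\mu\frac1{w_n(\mu)}\,\mathbb E\int|\widehat F_n-F_{n,\mu}|\,dz\ge(\log n)^{-C}.$$

*(c) Fix $K$. For all large $n$, every statistic with $|S_n(x)-S_n(x')|\le\frac Kn\sum_i|x_i-x_i'|$ satisfies*
$$\sup_\mu\frac{|\mathbb ES_n-\mathbb EW_1(\mu_n,\mu)|}{w_n(\mu)}\ge c_K>0.$$

Part (c) applies with $K=1$ to the conditional means of Efron's bootstrap and of the Gaussian multiplier bootstrap. It does so whether the supremum runs over $\mathrm{Lip}$ or over a nonrandom subclass, such as spectrally normalized networks. None of these methods satisfies (1).

## 6. Conclusion

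In every fixed dimension, the law of the empirical 1-Wasserstein distance can be estimated with vanishing relative error, without assumptions on the distribution. This suffices for confidence balls of asymptotically oracle radius, although uniform Kolmogorov consistency is impossible from dimension three on. The optimal relative rate, and a practical algorithm, remain open.

## Appendix A. Supportive results

Throughout, $n$ exceeds all scale parameters, so that $1\le\omega/\sqrt M$. The symbol $o_{M'}(1)$ denotes a quantity that tends to zero as $M'\to\infty$, uniformly in $\mu$ and $n\ge M'$, when the other parameters are fixed. Sums over $Q$ run over dyadic cubes.

**Lemma 4.** *For every shift $V$ and every $t\ge1$,*
$$\sum_Q\ell(Q)\min\{1,m(Q)/t\}\le C\omega/\sqrt t.$$

*Proof.* Put $\Sigma(t)=\sum_{m(Q)\ge t}\ell(Q)$, so that $\Sigma(t)\le8n/t$.

Suppose that cubes $Q_i$ have $m(Q_i)\ge t$ and that the $3Q_i$ are disjoint. Set $\psi_i=(\ell(Q_i)-\operatorname{dist}(\cdot,Q_i))_+$. The variable $\int\psi_i\,d(\eta-m)$ has variance $v_i\ge t\ell(Q_i)^2$ and fourth moment at most $3v_i^2+\ell(Q_i)^2v_i\le4v_i^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{v_i}/2$. Every sum $\sum_i\pm\psi_i$ is 1-Lipschitz and bounded by 4. Hence
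$$\frac{\sqrt t}2\sum_i\ell(Q_i)\le\mathbb ET+4\mathbb E|N-n|\le C\omega. \tag{6}$$

Put $A=4\cdot49^d$, and consider the cubes with $m(Q)\ge t$ and $m(7Q)\le7^dAt$. Select them greedily by decreasing size, keeping their triples disjoint. Each of these cubes lies in $7Q_i$ for a selected $Q_i$ that is at least as large. At most $7^dA$ of any given size lie in one $7Q_i$. By (6), their sides sum to at most $C\omega/\sqrt t$.

For each remaining cube of mass at least $t$, the cube $7Q$ contains a dyadic cube of the same size as $Q$ with mass at least $At$. Therefore
$$\sqrt t\,\Sigma(t)\le C\omega+7^d\sqrt t\,\Sigma(At)=C\omega+\tfrac12\sqrt{At}\,\Sigma(At).$$
Taking the supremum over $t\ge1$, which is finite, gives $\Sigma(t)\le C\omega/\sqrt t$.

If $t\le n$, each maximal cube $Q'$ of mass below $t$ has a parent counted in $\Sigma(t)$. Its subcubes contribute at most $2\ell(Q')$ to the sum in the lemma. If $t>n$, that sum is at most $8n/t\le8\omega/\sqrt t$. ∎

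Put $H_M(x)=R_M(x)\{1+m(\mathbb B(x,R_M(x)))\}$.

**Lemma 5.** *For $M\ge2$, odd $k$ and $t>0$:*

- *(a)* $\mathbb E\sum_Q\ell(Q)\mathbf 1\{Y(kQ)\ge M\}\le C_k\omega/\sqrt M$;
- *(b)* $\mathbb E\sum_{b\in\mathcal B_M}\ell(b)(1+m(b))^4\le C_M\omega$;
- *(c)* $\mathbb E\int H_M\,dm\le C_M\omega$;
- *(d)* $\mathbb E\int H_M\mathbf 1\{R_M>tR_{M'}\}\,dm\le o_{M'}(1)\,\omega$;
- *(e)* $\mathbb E\int H_M\mathbf 1\{D_{M'}\le3R_M\}\,dm\le o_{M'}(1)\,\omega$.

*Proof.* (a) By Markov's inequality, the probability of the event is at most the sum of $\min\{1,m(Q')/M\}$ over the $k^d$ cubes $Q'$ that form $kQ$. Apply Lemma 4.

(b) Blocks of mass below one are handled by applying (a) to their parents. For the others, use Lemma 4 with $t=1$ and the bound $(1+m(Q))^4\Pr(Y(Q)<M)\le C_M$.

(c) By (4) and (b), $\mathbb E\int R_M\,dm\le C_M\omega$. For fixed $x$, we can write $R_M(x)=\rho_x(\tau_M)$, where $\tau_M$ is a Gamma$(M,1)$ variable and
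$$\rho_x(u)=\min\big\{1,\ \inf\{r:pm(\mathbb B(x,r))\ge u\}\big\}.$$
Moreover, $pm(\mathbb B(x,R_M(x)))\le\tau_M$ and $\mathbb E[\tau_M^2\rho_x(\tau_M)]=M(M+1)\mathbb ER_{M+2}(x)$. Thus
$$\mathbb E\int H_M^2/R_M\,dm\le C_M\omega, \tag{7}$$
which implies (c).

(d) Suppose $R_M(x)>tR_{M'}(x)$ for some $x\in b\in\mathcal B_M$. By (4), either $\ell(b)\ge t/(2\sqrt d)$, or $Y(kb)\ge M'$ for an odd $k=k(d,t)$. By (a), the sides of such blocks have expected sum at most $C_t\omega/\sqrt{M'}$. Now (4), (b) and Cauchy–Schwarz prove the claim with $R_M$ in place of $H_M$. A second application of Cauchy–Schwarz, with (7), gives (d).

(e) Condition on $Y$. The functions $R_M,R_{M'},H_M$ do not depend on $V$. By (4), the block of $\mathcal B_{M'}$ around $x$ contains the dyadic cube around $x$ of the smallest side that is at least $R_{M'}(x)/(2\sqrt d)$. The position of $x$ in this cube is uniform. Hence
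$$\Pr\big(D_{M'}(x)\le3R_M(x)\mid Y\big)\le CR_M(x)/R_{M'}(x).$$
By (c) and (d), the expectation in (e) is at most $(C_Mt+o_{M'}(1))\omega$, for every $t>0$. ∎

**Lemma 6.** *Fix $B,K,k$. Let $I$ contain at most $k$ scales, all at least $M'$, and put $\mathcal G=P_I(\mathrm{Lip})$. Suppose that, given $(Y,V)$, the processes $(Z_b(g))_{g\in\mathcal G}$, $b\in\mathcal B_B$, are independent and centred. Suppose also that*
$$|Z_b(g)|\le U_b\ell(b),\qquad |Z_b(g)-Z_b(g')|\le U_b\ell(b)\,\mathrm{Lip}_b(g-g'),$$
*where $\mathbb E[U_b^2\mid Y,V]\le K(1+m(b))^4$. Then $\mathbb E\sup_{g\in\mathcal G}|\sum_bZ_b(g)|\le o_{M'}(1)\,\omega$.*

*Proof.* By Lemma 5(a,b) and Cauchy–Schwarz, the blocks with $Y(3b)\ge M'$ contribute at most $C_{B,K}M'^{-1/4}\omega$.

Group the other blocks by the maximal dyadic cubes $A$ with $Y(3A)<M'$. Lemma 5(a), applied to their parents, gives $\mathbb E\sum_A\ell(A)\le C\omega/\sqrt{M'}$.

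Fix $A$ and $M\in I$, and put $r=\inf_AR_M$. Then $r\ge\ell(A)/4$, and $R_M\le Cr$ on $A$. Differentiating the convolution kernel gives
$$\mathrm{Lip}_A(P_Mf-P_Mf')\le\frac Cr\,\inf_{c\in\mathbb R}\ \sup_{\mathbb B(x_A,Cr)}|f-f'-c|,$$
where $x_A$ is a corner of $A$. By scaling and the Arzelà–Ascoli theorem, $\mathcal G$ therefore has a $t$-net for the seminorm $\mathrm{Lip}_A$ with at most $C_{t,k}$ members.

Bound the maximum over this net by the sum of the standard deviations, and use $\ell(b)\le\ell(A)$. The conditional expectation of $\sup_g|\sum_{b\subset A}Z_b(g)|$ is then at most
$$t\sqrt K\sum_{b\subset A}\ell(b)(1+m(b))^2+C_{t,k}\Big(K\ell(A)\sum_{b\subset A}\ell(b)(1+m(b))^4\Big)^{1/2}.$$
Sum over $A$, and apply Cauchy–Schwarz and Lemma 5(b). The result is at most $C_{B,K}(t+C_{t,k}M'^{-1/4})\omega$, and $t>0$ is arbitrary. ∎

## Appendix B. Proofs

Starting from $a_1=2$, choose the ladder recursively as follows.

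- **(R1)** Given $a_j$, use Lemma 5(c) to choose $L_j$ with $L_j^{-1/2}(\omega+\mathbb E\int H_{a_j}\,dm)\le\varepsilon\omega$.
- **(R2)** Given $M_{j,i}$, choose $B_{j,i}\ge\varepsilon^{-2}$ so that the bound in Lemma 5(e), with $(M,M')=(M_{j,i},B_{j,i})$, is at most $\varepsilon\omega$.
- **(R3)** Choose $\delta_{j,i}$ so that its product with the bound in Lemma 5(b) for $\mathcal B_{B_{j,i}}$ is at most $\varepsilon\omega$.
- **(R4)** Choose $M'=M_{j,i+1}$ so that the bound in Lemma 6 is at most $\varepsilon\omega$. Here $B=B_{j,i}$, $k=2^{L_j}$, and $K=K(d,p,\delta_{j,i})$ is the constant in Section B.4.
- **(R5)** After the last scale of the stage, choose $M'=a_{j+1}$ so that the bound in Lemma 5(d), with $M=M_{j,2^{L_j}}$ and $t=\varepsilon$, is at most $\varepsilon\omega$.

None of these choices depends on $\mu$ or $n$.

### B.1 Proof of Lemma 1

Write $M=\max I^-$, $M_*=M_{j,2^{L_j}}$ and $a'=a_{j+1}$. Then $a\le M<B<\min I\le M_*<a'$. Let $E=\{D_B\le3R_M\}$. By (R2),
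$$\mathbb E\int_EH_M\,d(\eta+m)\le2\varepsilon\omega. \tag{8}$$

**Upper bound.** Since $T'\le5T\le CN$, the event $N>2n$ contributes an exponentially small amount. Suppose that $N\le2n$, and let $\pi$ be an optimal plan from $\eta$ to $N\mu$. It does not depend on the scales. The measure sent from any one point of $\eta$ is at most $N\mu\le2m$, so
$$\pi\le2\,\eta\otimes m.$$
For any $G=P_If+h$ allowed in (5),
$$\int G\,d\zeta-T=\int\big(G(x)-G(y)-|x-y|\big)\,d\pi.$$
Since $G$ is 5-Lipschitz, the integrand is at most $4|x-y|$. We divide the pairs into four classes.

1. *Pairs in one block with $|x-y|\le R_a(x)/2$.* Here $c_a(x,y)=|x-y|$, so they contribute at most $\operatorname{pen}(G)$.

2. *Pairs in different blocks with $|x-y|\le R_a(x)/2$.* Here $x\in E$, so they contribute at most $2\int_ER_M\,d\eta$. This is controlled by (8).

3. *Pairs with $R_a(x)/2<|x-y|\le R_{a'}(x)/2$.* These sets are disjoint for different stages. Averaged over $j$, they contribute at most $4T/J\le4\varepsilon T$.

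4. *Pairs with $|x-y|>R_{a'}(x)/2$.* By (4), $|G-f|\le R_{M_*}+3D_B\le4R_{M_*}$. The integrand is therefore at most $4R_{M_*}(x)+4R_{M_*}(y)$. At either endpoint $z$ we have $R_{a'}(z)\le3|x-y|$, and so
$$R_{M_*}(z)\le3\varepsilon|x-y|+R_{M_*}(z)\mathbf 1\{R_{M_*}(z)>\varepsilon R_{a'}(z)\}.$$
By (R5), the expected contribution is at most $24\varepsilon\,\mathbb ET+12\varepsilon\omega$.

The last three bounds do not depend on $f$ or $h$. Hence $\mathbb E(T'-T)_+\le C\varepsilon\omega$.

**Lower bound.** Choose measurably an $f\in\mathrm{Lip}$, depending only on $\eta$, with $\int f\,d\zeta=T$. Put
$$u=P_{I^-}f-P_If,\qquad h_0=f-P_{I^-}f.$$
Then $P_If+h_0=f-u$. The function $h_0$ is 3-Lipschitz and $|h_0|\le R_M$. Let $h$ be $h_0$ clipped to $[-3D_B,3D_B]$. It is allowed in (5), and
$$|h-h_0|\le R_M\mathbf 1\{D_B\le R_M\}.$$

Let $G=P_If+h$. Only pairs with $|x-y|\le R_a(x)$ enter its penalty. For these pairs, $R_M(y)\le2R_M(x)$, and $D_B(y)\le R_M(y)$ implies $x\in E$. Their penalty integrand is thus at most $|u(x)-u(y)|+3R_M(x)\mathbf 1_E(x)$. Consequently,
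$$\begin{aligned}T-T'\le{}&\Big|\int u\,d\zeta\Big|+2\iint_{|x-y|\le R_a(x)}|u(x)-u(y)|\,\eta(dx)\,m(dy)\\&+7\int_EH_M\,d(\eta+N\mu).\end{aligned} \tag{9}$$

Consider real numbers $v_1,\dots,v_{2^L}$ bounded by $A$ in absolute value. Their dyadic averages form a martingale, whose increments have total mean square at most $A^2$. For our random dyadic interval, the averages over its two halves therefore differ by at most $2A/\sqrt L$ in expected absolute value.

Apply this with $v_i=\int P_{M_{j,i}}f\,d\zeta$, where $A=2T$. Apply it also with $v_i=P_{M_{j,i}}f(x)-P_{M_{j,i}}f(y)$, where $A=2|x-y|$. Averaged over the interval, the first two terms in (9) are at most
$$8L_j^{-1/2}\Big(T+\int H_a\,d\eta\Big).$$
Now (R1) and (8) give $\mathbb E(T-T')_+\le C\varepsilon\omega$. ∎

### B.2 Proof of Lemma 2

Let $\mathcal M$ be the finite positive measures on $[0,1]^d$, with the weak topology. Its subsets $\{|\lambda|\le t\}$ are compact, so $\mathcal K\times\mathcal M$ is locally compact.

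The function $\Phi$ is the supremum of a jointly continuous function over the compact set $\mathcal H$. It is therefore continuous. It also satisfies
$$|\Phi|\le C(1+|\rho|)(1+|\lambda|),\qquad |\Phi(\kappa,\rho,\lambda)-\Phi(\kappa',\rho,\lambda)|\le2|\rho||\lambda|\,\|\kappa-\kappa'\|_\infty. \tag{10}$$
The Poisson series
$$\bar\Phi(\kappa,\lambda)=e^{-|\lambda|}\sum_{k\ge0}\frac1{k!}\int\Phi\Big(\kappa,\sum_{i\le k}\delta_{u_i},\lambda\Big)\,d\lambda^{\otimes k}$$
converges locally uniformly. Hence $\bar\Phi$ is continuous and $|\bar\Phi|\le C(1+|\lambda|)^2$. Multiplying by a cutoff in $|\lambda|$ gives a function in $C_0(\mathcal K\times\mathcal M)$ within $\frac\delta2(1+|\lambda|)^3$ of $\bar\Phi$.

We have $\mathbb E\prod_{u\in\Pi_{p\lambda}}(1-\phi(u))=\exp(-p\int\phi\,d\lambda)$. It thus remains to show that the functions
$$\alpha(\kappa)\exp\Big(-\int\phi\,d\lambda\Big),\qquad \alpha\text{ Lipschitz},\quad \phi\text{ continuous},\quad 0<\phi\le p,$$
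span a dense subspace of $C_0(\mathcal K\times\mathcal M)$.

Let a finite signed measure $\sigma$ annihilate them. For any Lipschitz $\alpha$ and any positive continuous $\phi$, the function $z\mapsto\int\alpha(\kappa)\exp(-z\int\phi\,d\lambda)\,d\sigma$ is analytic on $\operatorname{Re}z>0$. It vanishes for small positive $z$, and hence at $z=1$. So $\sigma$ annihilates the same functions without the restriction $\phi\le p$. These span an algebra that separates points and vanishes nowhere. The Stone–Weierstrass theorem gives $\sigma=0$, and the Hahn–Banach theorem gives the required density. ∎

### B.3 Proof of Lemma 3

Condition on $(Y,V)$. Carry out each dyadic split as $d$ rounds of bisection. This gives a binary tree whose internal boxes $S$ have halves $S_0,S_1$ and whose leaves are the blocks. By Lemma 5(a), $\sum_S\operatorname{diam}S$ has unconditional expectation at most $C\omega/\sqrt B$.

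Put $\beta_S=m(S_0)/m(S)$ and $s_S^2=m(S_0)m(S_1)/m(S)$, with $0/0=0$. Define probability measures by $\lambda_b=\delta_{x_b}$ and $\lambda_S=\beta_S\lambda_{S_0}+(1-\beta_S)\lambda_{S_1}$. For any $\sigma$ of total mass zero, telescoping gives
$$\sum_b\sigma(b)\delta_{x_b}=\sum_S\Delta_S(\sigma)(\lambda_{S_0}-\lambda_{S_1}),\qquad \Delta_S(\sigma)=\sigma(S_0)-\beta_S\sigma(S).$$
Since $\|\lambda_{S_0}-\lambda_{S_1}\|\le\operatorname{diam}S$, it suffices to achieve $\mathbb E|\Delta_S(\zeta)-\Delta_S(\Gamma)|\le C$ for every $S$.

Take independent standard normal variables $Z_S$, independent of $\mathcal D$. Draw $N$. Then generate the binomial splits of $\eta$ from the root downwards, as quantile transforms of the $Z_S$. Finally, place its points within the blocks according to $m$.

A sum of independent centred variables $U_i$ is within $W_1$ distance $\sum\mathbb E|U_i|^3/\sum\mathbb EU_i^2$ of the centred normal law with the same variance (Goldstein, 2010). For centred Bernoulli variables this ratio is at most one. Also, a Poisson variable $U$ of mean $t$ satisfies $\mathbb E|\sqrt U-\sqrt t|\le1$. Since $\Delta_S(\zeta)=\eta(S_0)-\beta_S\eta(S)$, we obtain
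$$\mathbb E|\Delta_S(\zeta)-s_SZ_S|\le2.$$

Define $\hat\beta_S,\hat s_S$ by replacing $m$ with $Y'/p$. The functions $\mathbf 1_{S_0}-\hat\beta_S\mathbf 1_S$ are centred and orthogonal under $Y'$. Given $Y'$, the variables $\Gamma(S_0)-\hat\beta_S\Gamma(S)$ are therefore independent and centred normal, with variances $\hat s_S^2$. Generate the multipliers so that these variables equal $\hat s_SZ_S$. Then
$$\Delta_S(\Gamma)-s_SZ_S=(\hat s_S-s_S)Z_S+(\hat\beta_S-\beta_S)\Gamma(S).$$

The quantity $s_S$ is 1-Lipschitz in each of $\sqrt{m(S_0)}$ and $\sqrt{m(S_1)}$. Hence $\mathbb E|\hat s_S-s_S|\le2/\sqrt p$. Given $Y'$, the variance of $\Gamma(S)$ is at most $Y'(S)/p$. Given $Y'(S)>0$, the mean square of $\hat\beta_S-\beta_S$ is at most $1/Y'(S)$. The second term thus has mean absolute value at most $p^{-1/2}$. ∎

### B.4 Proof of Theorem 1

Use the coupling of Lemma 3, under which $\eta$ is still independent of $\mathcal D$. Fix the drawn scales. For $g\in P_I(\mathrm{Lip})$ and $h$ as in (5), write
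$$\int(g+h)\,d\zeta=\sum_bg(x_b)\zeta(b)+\sum_b\int_b(g-g(x_b)+h)\,d\zeta.$$
Replace $\zeta$ by $\eta-m$ in the last sum. The change is at most $C|N/n-1|\sum_b\ell(b)m(b)$, whose expectation is at most $C_B\omega/\sqrt n$. After this replacement, maximizing over $h$ turns (5) into
$$\sup_g\sum_b\Big\{g(x_b)\zeta(b)+\int_b(g-g(x_b))\,d(\eta-m)+\ell(b)\Phi(\kappa_{b,g},\eta_b,m_b)\Big\}.$$

Define
$$A_b(g)=\int_b(g-g(x_b))\,d(\eta-m)+\ell(b)\big\{\Phi(\kappa_{b,g},\eta_b,m_b)-\widehat\Phi_\delta(\kappa_{b,g},Y'_b)\big\}.$$
The preceding supremum differs from $n\widetilde Z_n$ by at most
$$2\Big\|\sum_b(\zeta-\Gamma)(b)\delta_{x_b}\Big\|+\sup_g\Big|\sum_bA_b(g)\Big|.$$
The first term has expectation at most $C\varepsilon\omega$, by Lemma 3 and (R2).

By Lemma 2, $|\mathbb E[A_b(g)\mid Y,V]|\le\delta\ell(b)(1+m(b))^3$ for every $g$. By (R3), these bounds have expected sum at most $\varepsilon\omega$.

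Given $(Y,V)$, the centred processes $Z_b=A_b-\mathbb E[A_b\mid Y,V]$ are independent, because the blocks are disjoint. The function $\widehat\Phi_\delta$ is bounded and uniformly Lipschitz in $\kappa$, and $\|\kappa_{b,g}-\kappa_{b,g'}\|_\infty\le\sqrt d\,\mathrm{Lip}_b(g-g')$. By (10), Lemma 6 applies with
$$U_b=C_\delta(1+\eta(b))(1+m(b))$$
and a constant $K=K(d,p,\delta)$. By (R4), the centred processes contribute at most $\varepsilon\omega$.

Together with Lemma 1, this gives $\mathbb E|T-n\widetilde Z_n|\le C\varepsilon\omega$ for $n\ge n_0(d,p,\varepsilon)$. Given $\mathcal D$, the variable $T$ has its unconditional law and $\widetilde Z_n$ has distribution function $\widetilde F_n$. By (3), after increasing $n_0$,
$$\mathbb E\int|\widetilde F_n-F_{n,\mu}|\,dz\le C\varepsilon w_n(\mu).$$
Finally, run the algorithm with $\varepsilon=1/k$, where $k$ is the largest integer in $[2,n]$ with $n\ge n_0(d,p,1/k)$. Return zero if there is no such integer. ∎

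### B.5 Proof of Corollary 1

Write $W=W_1(\mu_n,\mu)$, $w=w_n(\mu)$ and $\beta=1-\alpha$.

**Stability of quantiles.** For small $t$, put $u=q(\beta-t)$ and $v=q(\beta+t)$. Changing one observation changes $W$ by at most $D=\sqrt d/n$. If $v-u>2D$, clip $W$ to $[u+D,v-D]$. The clipped variable can change only if $u<W<v$, an event of probability at most $2t$. The Efron–Stein inequality gives
$$(\beta-t)(1-\beta-t)(v-u-2D)^2\le nD^2t.$$
In either case,
$$q(\beta+t)-q(\beta-t)\le C_\alpha\big(\sqrt{t/n}+1/n\big). \tag{11}$$

**The radius $\hat r$.** By Theorem 1, with probability at least $1-\varepsilon_n^{1/2}$,
$$\int_0^1|\tilde q-q|=\int|\widetilde F_n-F_{n,\mu}|\le\varepsilon_n^{1/2}w.$$
On this event, $|\tilde w/w-1|\le\varepsilon_n^{1/2}$. With $t=\varepsilon_n^{1/4}$, monotonicity also gives
$$q(\beta-t)-tw\le\tilde q(\beta)\le q(\beta+t)+tw.$$
By (11), $|\tilde q(\beta)-q(\beta)|\le C_\alpha\varepsilon_n^{1/8}w$. For large $n$ we thus have $q(\beta)\le\hat r\le q(\beta)+3\varepsilon_n^{1/9}w$. This proves both uniform claims about $\hat r$.

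**The radius $\hat r^*$.** Put $s=\varepsilon_n^{1/4}w$, and let $F^s$ be the distribution function of $W+sZ$. It is $1/s$-Lipschitz. On the same event, the conditional distribution function of $\widetilde Z_n+\tilde sZ$ is uniformly within $C\varepsilon_n^{1/4}$ of $F^s$. Hence $F^s(\tilde q^*)=\beta+o_P(1)$.

Also $F^s(W+\tilde sZ)=F^s(W+sZ)+o_P(1)$, and $F^s(W+sZ)$ is uniform on $(0,1)$. The coverage probability therefore tends to $\beta$. The quantile argument above, applied to $\widetilde Z_n+\tilde sZ$, gives $\hat r^*=q(\beta)+o_P(w)$.

**Ratios.** If $\mu$ is fixed and is not a point mass, the central limit theorem for one coordinate gives $q(\beta)\ge c_{\mu,\alpha}n^{-1/2}$ for large $n$. By (2) and Chebyshev's inequality, $\mathbb EW\le q(\beta)+C_\alpha n^{-1/2}$. Thus $w=O(q(\beta))$. ∎

### B.6 Proof of Theorem 2

We construct a family of distributions in which a perturbation of size $t$ changes the expected distance to first order, but changes the law of the data only to second order. Notation in this subsection is local.

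Let $t>0$ be small, and set
$$N=\lfloor n/2\rfloor,\qquad h=n^{-1/d},\qquad L=t^{-2},\qquad s=L^{-2d-1}h,\qquad \theta=\frac{16s}{Lh}.$$
We use pairs of atoms $u_b$ and $v_b=u_b+se_1$, for $b\le N$. For $z\in[-1,1]^N$, let
$$\mu_z=\frac1n\sum_b\big\{(1+z_b)\delta_{u_b}+(1-z_b)\delta_{v_b}\big\}.$$
If $n$ is odd, put the remaining mass at $(1,\dots,1)$.

**Step (i). Choice of the atoms.** Call $b$ *good* if
$$|x-u_b|+|u_b-y|-|x-y|\ge16s$$
for all atoms $x,y$ outside pair $b$ and within distance $Lh$ of $u_b$, including $x=y$.

Draw the $u_b$ independently and uniformly from $[0,1/2]^d$. For a small constant $c_0$, no other $u_{b'}$ lies within $c_0h$ of $u_b$ with probability at least $3/4$. On this event, a violation requires two distinct sites within $2Lh$ of $u_b$ whose angle at $u_b$ is within $C\sqrt{s/h}$ of $\pi$. The expected number of such pairs is at most $CL^{2d}(s/h)^{(d-1)/2}\le C/L$. For small $t$, we can therefore fix a configuration with at least $N/2$ good indices.

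**Step (ii). A transport inequality.** Let $G$ be a set of good indices. Let $\sigma$ have total mass zero and be supported on the *outer* atoms, meaning those outside the pairs indexed by $G$. We claim that
$$\Big\|\sigma-\sum_{b\in G}z_b(\delta_{u_b}-\delta_{v_b})\Big\|\ge(1-\theta)\|\sigma\|+s\sum_{b\in G}|z_b|. \tag{12}$$

Consider a polygonal chain of length $\Lambda$ from an outer atom $x$ to an outer atom $y$, with $k\ge1$ distinct interior vertices among $\{u_b:b\in G\}$. If at least half of these vertices meet a link longer than $Lh$, then $\Lambda\ge kLh/4$, so $\theta\Lambda\ge4ks$. Otherwise, at least $k/4$ pairwise nonadjacent vertices have two short links, and skipping them shows that $\Lambda\ge|x-y|+4ks$. In both cases,
$$\Lambda-2s(k+1)\ge(1-\theta)|x-y|. \tag{13}$$

Let $f$ be an optimal potential for $\sigma$, and put $f'=(1-\theta)f$ on the outer atoms. Give each link the weight "length minus $2s$", which is positive by goodness. For $b\in G$, let $f'(u_b)$ be the minimum of $f'(x)$ plus the total weight, over chains from an outer atom $x$ through sites of $G$ to $u_b$. If there is no outer atom, put $f'(u_b)=0$.

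By minimality and (13), $|f'(u_b)-f'(y)|\le|u_b-y|-2s$ whenever $y$ is an outer atom or another site of $G$. Setting $f'(v_b)=f'(u_b)+s\operatorname{sign}(z_b)$ therefore keeps $f'$ 1-Lipschitz on all atoms. Testing against $f'$ proves (12).

**Step (iii). A first-order gap.** Write $\tau(z)=\mathbb E_{\mu_z}T_n$. Let the $z_b$ be independent and uniform on $\{-t,t\}$. The law of the pair labels of the observations does not depend on $z$. Let $n_b$ be the number of observations in pair $b$.

Given the labels, the joint law of the sides chosen within pair $b$ is a polynomial of degree $n_b$ in $z_b$. Its second derivative has total variation norm at most $n_b^2$. Averaging over $\pm t$ thus changes this law from its value at zero by at most $t^2n_b^2$. Since $\mathbb En_b^3\le C$, the sample $(X_i)$ can be coupled to a sample $(X_i^0)$ from $\mu_0$ with
$$\mathbb E\sum_i|X_i-X_i^0|\le Cst^2n. \tag{14}$$

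Put $\sigma=\sum_i\delta_{X_i}-n\mu_0$. Then $T_n=\|\sigma-\sum_bz_b(\delta_{u_b}-\delta_{v_b})\|$. Let $G$ consist of the good indices with exactly one observation at each of their two atoms. The measure $\sigma$ vanishes on those pairs, and $\mathbb E\#G\ge cn$.

Given the sample, the $z_b$ are independent. If pair $b$ has counts $(i,j)$, its conditional mean is $t\tanh((i-j)\operatorname{artanh}t)$, of absolute value at most $2t^2n_b$. Apply Jensen's inequality in the variables $z_b$, $b\notin G$, and then (12). This gives
$$\mathbb E\tau(z)\ge(1-\theta)\mathbb E\|\sigma\|+cstn-2st^2n.$$
By (14), $\mathbb E\|\sigma\|\ge\tau(0)-Cst^2n$. By (2), $\theta\tau(0)\le Csn/L=Cst^2n$. For all sufficiently small $t$, we conclude that
$$\mathbb E\tau(z)-\tau(0)\ge cstn. \tag{15}$$

For a statistic as in (c), inequality (14) bounds the corresponding change of $n\mathbb ES_n$ by $CKst^2n$. Fix $t$ small in terms of $K$. Then some $\mu_z$ has absolute bias at least $c_Kn^{-1/d}$. Since $w_n(\mu_z)\le Cn^{-1/d}$, this proves (c).

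**Step (iv). Moment matching.** Now take $k=\lceil\log n\rceil$ and $t=k^{-5}$. Consider polynomials of degree at most $k$, with the supremum norm on $[-1,1]$. Markov's inequality $\|P'\|_\infty\le k^2\|P\|_\infty$ shows that the functional
$$P\mapsto\tfrac12P(t)+\tfrac12P(-t)-P(0)$$
has norm at most $t^2k^4=t/k$. It vanishes on constants. By the Hahn–Banach theorem, it is represented by $\rho_+-\rho_-$, where $\rho_\pm$ are positive measures of equal mass $\gamma\le t/k$. The probability measures
$$\pi_0=\frac{\delta_0+\rho_+}{1+\gamma},\qquad \pi_1=\frac{\frac12\delta_t+\frac12\delta_{-t}+\rho_-}{1+\gamma}$$
therefore have the same moments up to order $k$.

Draw the $z_b$ independently from $\pi_0$ or from $\pi_1$. The two resulting laws of the sample agree on the event $\max_bn_b\le k$. Its complement has probability at most $N2^k/k!=o(1)$.

Coupling the samples shows that $|\tau(z)-\tau(z')|\le2s\sum_b|z_b-z_b'|$. By (15), the prior means $\tau_0,\tau_1$ of $\tau(z)$ satisfy
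$$\Delta:=\tau_1-\tau_0\ge cstn-Cs\gamma n\ge n^{1-1/d}(\log n)^{-C}$$
for large $n$. Under either prior, $\operatorname{Var}\tau(z)\le Cs^2n$ by the Efron–Stein inequality. Given $z$, $\operatorname{Var}T_n\le Cn$. Both variances are $o(\Delta^2)$, because $d\ge3$.

Let $x$ lie in the middle third of $[\tau_0/n,\tau_1/n]$. Uniformly in $x$, the prior mean of $F_{n,\mu_z}(x)$ tends to one under $\pi_0$ and to zero under $\pi_1$. The two laws of the sample are $o(1)$ apart in total variation. Hence, for any estimator, the average over the two priors of $\mathbb E|\widehat F_n(x)-F_{n,\mu_z}(x)|$ is at least $\frac12-o(1)$. This proves (a). Integrating over $x$ and using $w_n(\mu_z)\le Cn^{-1/d}$ proves (b). ∎
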